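# Out of Margin Before the Horizon: A Sharp Feasibility Threshold for Resampling-based Rollouts with Non-Renewable Safety Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling-Based Rollout (RBR) enforces a control barrier function in sampling-based model predictive control by replacing each rollout that violates the barrier condition with a copy of one that satisfies it. In the example analyzed by its inventors, $N$ of order $\log K$ samples suffices for a horizon of $K$ steps. We determine how much of this gain remains when no control can increase the safety margin, as happens for the optimal barrier during emergency braking. We assume a fixed linear class-$\kappa$ function and controls sampled independently across steps. We also assume that a sampled control consumes at most $s$ of the margin with probability asymptotic to a state-independent multiple of $s^d$ as $s\to0$. We prove that RBR then loses its last feasible rollout after $(1+o(1))(\log N/d)^2$ steps. Hence $N=\exp((d+o(1))\sqrt K)$ is the sharp threshold for returning even one feasible rollout. Examples include linear systems with exact barriers and convex feasible sets. On the same problems, the best selection rule needs $\Theta(K^d)$ samples, and a superlinear class-$\kappa$ function makes RBR itself polynomial.

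## I. Introduction

Sampling-based model predictive control (MPC), such as Model Predictive Path Integral (MPPI) control [2], simulates random control sequences and averages the good ones. Hard constraints make this difficult, because a random sequence is typically exponentially unlikely to satisfy them at all $K$ steps.

Yin, So, Yu, Fan and Tsiotras [1] combine two tools. A policy value function serves as a discrete-time control barrier function (DCBF), which accounts for safety after the horizon ends. Resampling-Based Rollout (RBR) then repairs, at every step, the samples that violate the DCBF condition. They analyze an example in which each control is safe with probability $1/2$ regardless of the past. There, resampling replaces a variance of order $2^K/N$ by the bound $O((1-2^{-N})^{-K})$ [1, Theorem 4], which stays bounded once $N\ge\log_2K$.

That example omits an interaction between the two tools. Wherever the optimal safety value function differs from the original constraint function, no control can improve it. The safety margin is then a budget, and every imperfect sample spends some of it. RBR does not distinguish a survivor that spent little from one that spent much, so the acceptance probability decays along the rollout. Selection slows this decay only indirectly, because samples with larger margins have more surviving children.

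In this work, we compute the outcome of this competition, including the leading constant.

**Contributions.** Our results are as follows. The first three hold under Assumption 1, which describes a non-renewable margin with small-loss exponent $d$.

- With any fixed linear class-$\kappa$ function, RBR keeps a feasible rollout for $(1+o(1))(\log N/d)^2$ steps (Theorem 1).
- The feasibility threshold is therefore $\log N\sim d\sqrt K$. Below it, as $N,K\to\infty$, every returned rollout leaves the safe set with probability tending to one (Corollary 1).
- The best rule for selecting parents needs $\Theta(K^d)$ samples, and two stricter barrier conditions make RBR polynomial (Theorem 2).
- We verify the assumption for a double integrator braking close to the boundary of its safe set, and for a battery constraint under Gaussian sampling (Section V).

## II. Related Work

**Sample Complexity of Sampling-based MPC.** Yoon et al. [4] bound the Monte Carlo error of path integral control. Pan et al. [5] and Beaudin et al. [6] prove lower bounds exponential in the horizon for samplers that draw whole control sequences. The latter also obtain upper bounds by selecting prefixes with an approximate cost-to-go. Garrett et al. [7] study resampling within the horizon experimentally. These works give no lower bound for RBR, and we know of no earlier sharp threshold for RBR with a value-function barrier.

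**Limits of Particle Methods.** Del Moral [8, Sec. 7.4.1] bounds the extinction probability of particle systems. Aldous and Vazirani [9] give sufficient population sizes for "go with the winners" algorithms in terms of the imbalance of a search tree. Golowich et al. [10] show that sequential Monte Carlo can need $\Omega(\sqrt K)$ particles for accurate sampling even with exact guidance. They also prove an $\Omega(\log K/\log\log K)$ bound for all myopic methods with approximate guidance. Their guidance is the expected reward under the proposal, whereas a DCBF certifies only that a safe continuation exists. In this different setting we obtain a superpolynomial lower bound for feasibility alone, with a matching upper bound.

**Population Genetics.** If margin is read as fitness, the failure studied here is a form of mutational meltdown [11]. The idea that a population's speed is set by a cutoff at its leading edge comes from traveling-wave theory [12], [13]. Schweinsberg [14] gives a rigorous treatment for beneficial mutations. We borrow this picture, the standard unnormalized particle weights [8], and the use of concave envelopes familiar from random energy models [15]. Our proofs are self-contained.

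Table I summarizes the results.

**TABLE I.** Samples for one feasible rollout under Assumption 1.

| Sampler | Number of samples |
|---|---|
| No resampling | $\exp(dK\log K+O(K))$ |
| **RBR, fixed linear class-$\kappa$ function** | $\exp((d+o(1))\sqrt K)$ |
| RBR, class-$\kappa$ function of degree $1+\rho$ | $O(K^{d(1+1/\rho)}\log K)$ |
| RBR, linear with slope $1/K$ | $O(K^d\log K)$ |
| Best rule for selecting parents | $\Theta(K^d)$ |

## III. Problem Formulation

### A. Barriers and Margins

Consider dynamics $x_{k+1}=f(x_k,u_k)$, an avoid set $\{h>0\}$, and a DCBF $B$ with safe set $\{B\le0\}$. In [1], following [3], $B$ approximates the value function $V^{h,\pi}(x_0)=\sup_{k\ge0}h(x_k^\pi)$ of a policy $\pi$. We scale $B$ so that $B(x_0)=-1$, and define the *margin* and the *loss* by
$$m(x)=-B(x),\qquad \xi(x,u)=B(f(x,u))-B(x).$$
With a linear class-$\kappa$ function, the DCBF descent condition is
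$$\xi(x_k,u_k)\le a\,m(x_k).\tag{1}$$
We fix $a\in(0,1]$. The case $a<1$ is used in [1], and $a=1$ is the state constraint $B(x_{k+1})\le0$. A rollout is *feasible* if (1) holds for $k=0,\dots,K-1$.

### B. Resampling-based Rollouts

Let $\mathcal S_k$ be the set of *survivors* at step $k$, and let $n_k=|\mathcal S_k|$. Initially there is one survivor, at $x_0$. While $n_k\ge1$, RBR proceeds as follows.

1. Each survivor keeps one of $N$ slots. Each remaining slot copies the state and control prefix of an independent, uniformly chosen survivor.
2. Each slot applies an independent control drawn from a proposal $r_k$. The slots that satisfy (1) form $\mathcal S_{k+1}$.

We also allow systematic resampling in uniformly random order. It gives $\lfloor N/n_k\rfloor$ slots to each survivor and one more to each member of a uniformly random subset.

Let $\tau$ be the last step before the first one with no survivors, with $\tau=K$ if there is no such step. When all slots fail, RBR continues without resampling at that step [1]. Every later prefix then contains a violation. Thus RBR returns a feasible rollout exactly when $\tau\ge K$.

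### C. Non-Renewable Margins

The system, barrier and proposals may depend on $K$. Call $x$ *reachable at step $k$* if some trajectory from $x_0$ arrives there in $k$ steps without leaving $\{B\le0\}$.

**Assumption 1.** There are constants $d>0$ and $c_*\in(0,1]$, independent of $K$, and numbers $c_k\in[c_*,1/c_*]$, with the following properties.

(i) $\xi(x,u)\ge0$ for every control $u$ and every $x$ reachable at a step $k<K$.

(ii) For each $\beta>0$ there is $s_\beta>0$ such that, for all large $K$, all $k<K$ and all $x$ reachable at step $k$,
$$e^{-\beta}\frac{c_ks^d}{\Gamma(d+1)}\le \mathbb P_{u\sim r_k}\big(\xi(x,u)\le s\big)\le e^{\beta}\frac{c_ks^d}{\Gamma(d+1)},\qquad 0\le s\le s_\beta .$$

**Remark 1 (Optimal barriers do not renew their margin).** The optimal safety value function satisfies $V^*(x)=\max\{h(x),\inf_uV^*(f(x,u))\}$ [16]. If $V^*(x)>h(x)$, then $V^*(f(x,u))\ge V^*(x)$ for all $u$. So (i) holds for $B=V^*$ at every state where the barrier is stricter than $h$.

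## IV. The Feasibility Threshold of RBR

### A. A Sharp Law for Linear Class-$\kappa$ Functions

Our main result locates the step at which the survivors disappear. Logarithms are natural.

**Theorem 1.** *Let Assumption 1 hold, and fix $a\in(0,1]$ and $\eta\in(0,1)$. If $K\to\infty$ and $N=N(K)\to\infty$, then with probability tending to one,*
$$\min\Big\{K,\ (1-\eta)\frac{(\log N)^2}{d^2}\Big\}\le\tau\le(1+\eta)\frac{(\log N)^2}{d^2}.$$

The proof is given in Appendices A and B. Solving for $N$ gives the threshold (proof in Appendix C).

**Corollary 1.** *Let Assumption 1 hold, fix $a\in(0,1]$ and $\eta\in(0,1)$, and let $K\to\infty$.*

*(a) If $\log N\ge(1+\eta)d\sqrt K$, then RBR returns a feasible rollout with probability tending to one.*

*(b) If $\log N\le(1-\eta)d\sqrt K$, then this probability tends to zero. If also $N\to\infty$, then with probability tending to one every returned rollout contains a state with $B>0$.*

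The leading term depends on neither $a$ nor the $c_k$. It cannot be improved by choosing another fixed slope, or by tuning the proposal in a way that preserves Assumption 1 with the same $d$.

Corollary 1 also limits extensions of the variance bound in [1]. Suppose an estimator $\hat v$ has nonzero mean and vanishes when no rollout is feasible, as theirs does. Cauchy–Schwarz gives $\operatorname{Var}[\hat v]/(\mathbb E\hat v)^2\ge1/\mathbb P(\tau\ge K)-1$, which diverges below the threshold.

**Remark 2 (Intuition).** When typical margins are $e^{-\sigma}$, about $Ne^{-d\sigma}$ slots survive each step. The descendants of the best survivor need about $2(\log N-d\sigma)/d$ steps to take over, and during that time typical margins shrink by a factor $e$. Integrating over $0\le\sigma\le(\log N)/d$ gives $(\log N/d)^2$. The proof does not assume that the population moves in this regular way.

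### B. What Other Samplers Achieve

A *sequential sampler* replaces step 1 of RBR by any rule that chooses $N$ parents among the survivors, using any past information. The next result shows that the stretched exponential comes from combining uniform rewiring with a fixed linear condition.

**Theorem 2.** *Let Assumption 1 hold. For large $K$, the following hold with constants $c,C>0$ independent of $N$ and $K$.*

*(a) Every sequential sampler returns a feasible rollout with probability at most $(CN/K^d)^K$.*

*(b) The sampler that gives all slots to the survivor of largest margin fails with probability at most $CKN^{-1/d}$.*

*(c) If the test (1) is replaced by $\xi\le m/K$, RBR fails with probability at most $K\exp(-cNK^{-d})$. If it is replaced by $\xi\le am^{1+\rho}$, with $a<1$ and $\rho>0$ fixed, RBR fails with probability at most $K\exp(-cNK^{-d(1+1/\rho)})$.*

*(d) Without resampling, each rollout is feasible with probability $\exp(-dK\log K+O(K))$.*

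The proof is given in Appendix C. For large $K$, both tests in (c) imply (1). Rejecting more samples therefore finds a feasible rollout for the original problem with superpolynomially fewer samples.

## V. Examples

### A. Emergency Braking

Consider a double integrator approaching a wall,
$$p_{k+1}=p_k+v_k+u_k/2,\qquad v_{k+1}=v_k+u_k,\qquad |u_k|\le1,\qquad h=p.$$
Full braking, $\pi\equiv-1$, minimizes every future position. Its value function is therefore optimal, and it equals
$$V^{h,\pi}(p,v)=p+\psi(v),\qquad \psi(v)=\max_{n\in\mathbb Z_{\ge0}}(nv-n^2/2).$$
Take $v_0=2K$, $p_0=-2K^2-K$ and $B=V^{h,\pi}/K$, so that $B(x_0)=-1$. The initial clearance is about half the distance traveled in one step.

For $v\ge1$ we have $\psi(v)=v-\frac12+\psi(v-1)$. The slope of $\psi$ at any $v\ge0$ is within $\frac12$ of $v$. Writing $z=u+1\in[0,2]$, we obtain
$$K\xi=z/2+\psi(v-1+z)-\psi(v-1)\in[(v-1)z,\ (v+2)z].$$
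For $k<K$ we have $v_k\ge K+1$, so $\xi\ge z\ge0$. A trajectory that stays in the safe set thus has $\sum_jz_j\le1$, and hence $v_k\in[2K-k,2K-k+1]$. It follows that $\xi=(2-k/K+O(1/K))z$ at all reachable states.

For the uniform proposal on $[-1,1]$ used in [1, Theorem 4], Assumption 1 holds with $d=1$. **The threshold is $N=e^{(1+o(1))\sqrt K}$.** Below it, as $N\to\infty$, with high probability every returned rollout enters a state from which collision is unavoidable.

The same computation applies to the wall-normal coordinate of a planar vehicle whose acceleration lies in the unit disc. Let the proposal be a fixed nondegenerate Gaussian projected onto the disc. The event $z\le s$ consists of a boundary arc of length asymptotic to $2\sqrt{2s}$ and an interior region of area $O(s^{3/2})$. Hence $d=1/2$.

### B. A Battery Constraint

Let $x_{k+1}=x_k-\|u_k\|^2$ with $x_0=1$, $u_k\in\mathbb R^{n_u}$ and $h=-x$. The policy $\pi\equiv0$ gives the exact barrier $B=h$, so $\xi=\|u\|^2$. Take Gaussian proposals with a fixed nondegenerate covariance and uniformly bounded means. Their densities at the origin are bounded above and below, and they are equicontinuous, so Assumption 1 holds with $d=n_u/2$.

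The threshold is $\exp((n_u/2+o(1))\sqrt K)$, even when the proposal is centered on the safest control. Condition (1) reads $\|u_k\|^2+a\sum_{j<k}\|u_j\|^2\le a$. The feasible set is therefore convex, which is the favorable case identified in [1, Remark 4].

## VI. Limitations

The results are asymptotic, and we do not estimate the lower-order terms that matter at short horizons. They concern feasibility in one planning pass. Above the threshold we make no claim about estimation accuracy, and the remedies in Theorem 2 change the distribution of the rollouts.

Assumption 1 excludes barriers whose margin can recover. It also excludes proposals with an atom at a zero-loss control. Clipping a Gaussian creates such an atom in the scalar braking example, but not in the planar or battery examples.

## VII. Conclusion

For non-renewable margins satisfying Assumption 1, resampling lowers the logarithm of the required sample size from $dK\log K$ to $d\sqrt K$. With uniform rewiring and a fixed linear class-$\kappa$ function, it goes no further. Selecting by barrier value, or using a superlinear condition, gives polynomial sample size. The class-$\kappa$ function should therefore be chosen with the sampler in mind.

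## Appendix A: Two Uniform Estimates

We prove two estimates that hold simultaneously for all times and scales. The rest of the proof of Theorem 1 is deterministic.

### A1. Notation

Extend the margin process past step $K$ with independent losses satisfying $\mathbb P(\xi\le s)=\min\{1,s^d/\Gamma(d+1)\}$, and put $c_k=1$ there. From now on $\tau$ refers to the extended process, and $\mathcal S_k=\emptyset$ for $k>\tau$. It suffices to show that $\tau d^2/(\log N)^2\to1$ in probability.

Fix $\delta\in(0,1/100)$ and set
$$\epsilon=\delta^2,\qquad L=\log N,\qquad \Lambda=\sqrt L,\qquad \bar k=\lceil L^3\rceil .$$
In Appendices A and B, $C$ denotes constants depending only on $d$ and $c_*$. All statements are for $N$ and $K$ large in terms of the fixed parameters.

Let $\mathcal F_k$ be the history up to the formation of $\mathcal S_k$. Let $m^i$ be the margin of survivor $i$, and let $M_k$ be the largest margin in $\mathcal S_k$, with $M_k=0$ if $\mathcal S_k$ is empty. Define
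$$w_0=1,\qquad w_{k+1}=\frac{w_kn_k}{Nc_k},\qquad G_k(y)=w_k\,\#\{i\in\mathcal S_k:m^i\ge y\},$$
and put $Z_k=G_k(0)=Nc_kw_{k+1}$. The weight $w_{k+1}$ is $\mathcal F_k$-measurable, and $w_k>0$ exactly when $k\le\tau+1$.

Rank the survivors at step $j$ by decreasing margin. A *cohort* at step $j$ is a nonempty set consisting of those with rank in $[2^p,2^{p+1})$, for an integer $p\ge0$. For a cohort $\mathcal C$, let
$$\Sigma_k^{\mathcal C}(\sigma)=\sum_{i\in\mathcal S_k\text{ descended from }\mathcal C}\exp(e^\sigma m^i).$$
We omit the superscript for the cohort at step $0$, whose descendants are all survivors.

Let $\nu_i$ be the number of slots given to survivor $i$. Given $\mathcal F_k$, both rewiring schemes satisfy
$$\mathbb E\nu_i=\frac N{n_k},\qquad \mathbb E\prod_i(1-z_i)^{\nu_i}\le\exp\Big(-\frac N{n_k}\sum_iz_i\Big)\quad\text{for }z_i\in[0,1].\tag{A.1}$$
For independent rewiring this follows from $1-z\le e^{-z}$. For the random subset, apply Maclaurin's inequality first.

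Finally, Assumption 1 gives, for all large $\theta$ and at every reachable state,
$$\mathbb Ee^{-\theta\xi}=\int_0^\infty\theta e^{-\theta s}\,\mathbb P(\xi\le s)\,ds\le e^{d\epsilon}c_k\theta^{-d}.\tag{A.2}$$

### A2. An Upper Estimate

**Lemma 1.** *With probability tending to one, for every cohort $\mathcal C$ at a step $j$, all $j\le k\le l\le\bar k$ and all $\sigma\ge\frac12\log L$,*
$$w_l\Sigma_l^{\mathcal C}(\sigma)\le e^{\Lambda-d(\sigma-\epsilon)(l-k)}\,w_k\Sigma_k^{\mathcal C}(\sigma).$$

*Proof.* Fix $\mathcal C,k,l$ and condition on $\mathcal F_k$, assuming $n_k\ge1$. By (A.1) and (A.2), applied one step at a time, the inequality holds without the factor $e^\Lambda$ when the left side is replaced by its mean.

Let $X(y)$ be $w_l/w_k$ times the number of descendants of $\mathcal C$ in $\mathcal S_l$ with margin at least $y$. Let $\mu(y)$ be its mean. Both functions are nonincreasing. Since $w_{i+1}/w_i\in[c_*/N,1/c_*]$ for $i\le\tau$, the nonzero values of $X$ lie in $[e^{-L^5},e^{L^5}]$.

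For each integer $n$ with $|n|\le L^6$, the variable $\sup\{X(y):\mu(y)\le e^n\}$ has mean at most $e^n$, by monotone convergence. By Markov's inequality, all these variables are at most $e^{n+\Lambda-1}$, except with probability $O(L^6e^{-\Lambda})$. In that case $X(y)\le e^\Lambda\mu(y)$ for every $y$. Indeed, we can take $n=\lceil\log\mu(y)\rceil$, unless $\mu(y)$ is below the lowest level, where the bound forces $X(y)=0$.

With $\theta=e^\sigma$,
$$(w_l/w_k)\Sigma^{\mathcal C}_l(\sigma)=X(0)+\int_0^\infty\theta e^{\theta y}X(y)\,dy,$$
so the claim follows for all $\sigma$ at once. A union bound over the $O(L^{10})$ choices of $(j,p,k,l)$ finishes the proof. ∎

### A3. A Lower Estimate

The next lemma says that a group of survivors can spend margin at a steady rate, as long as its predicted weight never falls below the weight of one particle.

**Lemma 2.** *With probability tending to one, the following holds for all $\sigma\ge\log L$, $j\le l\le\bar k$, $y\ge0$ and $g>0$. Put*
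$$g_i=ge^{-d(\sigma-1)(i-j)},\qquad y'=y-e^{-\sigma}\big[(1+\epsilon)d(l-j)+\Lambda\big].$$
*If $G_j(y)\ge g$, $y'\ge0$, and $w_i\le g_i$ for $j<i\le l$, then $G_l(y')\ge g_l$.*

*Proof.* Define $\beta$ by $e^{3\beta}=(1+\epsilon)^d$, and let $\chi=(\log L)^2$ and $\theta=e^\sigma$.

*Concentration.* For $z\ge0$, let $Y(z)$ count the members of $\mathcal S_{k+1}$ with margin at least $z$, and let $\mu(z)=\mathbb E[Y(z)\mid\mathcal F_k]$. By (A.1), $\mathbb E[e^{-sY(z)}\mid\mathcal F_k]\le\exp(-(1-e^{-s})\mu(z))$ for $s\ge0$. Chernoff's bound then gives, for some $\gamma=\gamma(\beta)>0$,
$$\mathbb P\big(Y(z)<e^{-\beta/2}\mu(z)\mid\mathcal F_k\big)\le e^{-\gamma\mu(z)}.$$
Apply this at the largest $z$ with $\mu(z)\ge\chi e^{n\beta/2}$, for each of the $O(L/\beta)$ integers $n\ge0$ for which such a $z$ exists. By monotonicity and a union bound, with probability tending to one,
$$Y(z)\ge e^{-\beta}\mu(z)-\chi\qquad\text{for all }z\ge0,\ k<\bar k .$$
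We work on this event.

Let $0\le q\le\min\{az,s_\beta\}$. A child of a parent with margin $m\ge z$ is counted in $Y(z)$ whenever its loss is at most $\min\{q,m-z\}$. Assumption 1 therefore gives
$$G_{k+1}(z)\ge e^{-2\beta}\int_0^qG_k(z+s)\frac{s^{d-1}}{\Gamma(d)}\,ds-\chi w_{k+1}.\tag{A.3}$$
We check the restriction on $q$ at the end.

*Blocks.* By Stirling's formula, there is an integer $b=b(d,\epsilon)$ such that $q_1=(1+\epsilon)db/\theta$ satisfies
$$e^{-2\beta b}\,q_1^{db}/\Gamma(db+1)\ge2(e/\theta)^{db}.$$
Suppose $G_k(z)\ge Ag_k$, where $j\le k\le l-b$. Induction on $n\le b$, using (A.3) with $q=s$ and the beta integral, shows that for $0\le s\le q_1$,
$$G_{k+n}(z-s)\ge Ag_k\frac{e^{-2\beta n}s^{dn}}{\Gamma(dn+1)}-\chi\sum_{i=1}^ng_{k+i}\frac{s^{d(n-i)}}{\Gamma(d(n-i)+1)}.$$
At $n=b$ and $s=q_1$, the first term is at least $2Ag_{k+b}$. The subtracted term is at most $C_1\chi g_{k+b}$, where $C_1=C_1(d,\epsilon)\ge1$. Taking $A=C_1\chi$ gives $G_{k+b}(z-q_1)\ge Ag_{k+b}$.

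*Single steps.* Suppose only that $G_k(z)\ge g_k$, where $j\le k<l$. Then (A.3) gives $G_{k+1}(z-q_2)\ge Ag_{k+1}$ for $q_2=C_2\chi^{1/d}/\theta$ and a suitable $C_2(d,\epsilon)$.

*Conclusion.* The case $l=j$ is trivial. Otherwise, go from $j$ to $l$ by between $1$ and $b$ single steps, followed by blocks. The margin spent is at most $(1+\epsilon)d(l-j)/\theta+bq_2$, and $bq_2\le\Lambda/(2\theta)$. Thus (A.3) is applied only at points $z\ge y'+\Lambda/(2\theta)$. For large $N$, both $q_1$ and $q_2$ are at most $\min\{a\Lambda/(2\theta),s_\beta\}$, so every application is valid. ∎

## Appendix B: Proof of Theorem 1

Throughout this appendix we assume the conclusions of Lemmas 1 and 2.

### B1. Indexing Time by Scale

The survivor counts need not be monotone. We therefore examine the process only at steps where $\log w_k$ touches its concave envelope. Define
$$W(\sigma)=\max_{0\le k\le\bar k}\{\log w_k+d(\sigma-1)k\}.$$
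Let $t(\sigma)$ be the least maximizer, and let $T(\sigma)=d\cdot t(\sigma)$. Then $T$ is a nondecreasing, left-continuous step function, and $W'=T$ almost everywhere. Set
$$D(\sigma)=T(\sigma+1)-T(\sigma),\qquad I(\sigma)=\int_\sigma^{\sigma+1}\big(T(\lambda)-T(\sigma)\big)\,\mathrm d\lambda,$$
$$H(\sigma)=L-d\sigma+I(\sigma),\qquad Q(\sigma)=e^\sigma M_{t(\sigma)},\qquad F(\sigma)=\log\Sigma_{t(\sigma)}(\sigma).$$
Note that $0\le I\le D$. Each jump of $T$ contributes half its size to $\int I$ and half to $\int(D-I)$, both over the unit interval preceding the jump.

Write $t=t(\sigma)$. By maximality,
$$w_i\le w_te^{-d(\sigma-1)(i-t)},\qquad 0\le i\le\bar k.\tag{B.1}$$
Using $Z_k=Nc_kw_{k+1}$, the definition of $W(\sigma+1)$, and $\log w_t+d\sigma t=W(\sigma)+T(\sigma)$, we also get
$$\log(Z_k/w_t)+d\sigma(k-t)\le H(\sigma)+\log c_k,\qquad0\le k<\bar k,\tag{B.2}$$
with equality if $k=t(\sigma+1)-1$.

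Put $\sigma_0=\log L$. Lemma 1, applied from step $0$ with $e^\sigma=L/2$, gives $Z_k\le e^{\Lambda+L/2-d(\sigma_0-1)k}$, because $\log2+\epsilon<1$. Hence $\log w_{k+1}+d(\sigma_0-1)(k+1)<0$ for all $k<\bar k$, and so
$$T(\sigma_0)=0,\qquad Q(\sigma_0)=F(\sigma_0)=L.$$

**Lemma 3.** *Let $\sigma\ge\sigma_0$.*

*(a) If $t(\sigma)\le\tau$ and $t(\sigma+\frac12)\le\bar k/3$, then $Q(\sigma)\le F(\sigma)\le(1+\epsilon)H(\sigma)+3\Lambda$.*

*(b) If $D(\sigma)>0$, then $t(\sigma)\le\tau$, and $H(\sigma)+sD(\sigma)\le e^{s+\epsilon}F(\sigma)+2\Lambda$ for all $s\in[0,1]$.*

*(c) If $\sigma'\ge\sigma$, then $e^{\sigma-\sigma'}Q(\sigma')\ge Q(\sigma)-(1+\epsilon)\big(T(\sigma')-T(\sigma)\big)-\Lambda$.*

*Proof.* (a) The first inequality is immediate. Let $y$ be the margin of the survivor of rank $i$ at step $t$. Consider an integer $n\ge0$ with $t+n<\bar k$, such that either $n=0$ or $(1+\epsilon)dn+\Lambda\le e^\sigma y$. Then $Z_{t+n}\ge iw_te^{-d(\sigma-1)n}$. This is trivial for $n=0$, and otherwise follows from (B.1) and Lemma 2 with $g=iw_t$. By (B.2),
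$$\log i+dn\le H(\sigma)+\log(1/c_*).$$
Now take the least integer $n$ violating this inequality. It is positive and satisfies $dn\le H(\sigma)-\log i+C$. It also satisfies $t+n<\bar k$, since
$$T(\sigma)+H(\sigma)\le L+\int_\sigma^{\sigma+1}T\le L+\tfrac23d\bar k .$$
Therefore $e^\sigma y<(1+\epsilon)dn+\Lambda\le(1+\epsilon)H(\sigma)-\log i+2\Lambda$. Exponentiate and sum over $i$, using $\sum_{i\le N}1/i\le e^\Lambda$.

(b) Let $k=t(\sigma+1)-1\ge t$. Since $w_{k+1}>0$, we have $k\le\tau$. Lemma 1 at $\sigma+s+\epsilon$ gives
$$\log(Z_k/w_t)+d(\sigma+s)(k-t)\le\Lambda+\log\Sigma_t(\sigma+s+\epsilon)\le\Lambda+e^{s+\epsilon}F(\sigma).$$
The last step uses $\sum z_i^p\le(\sum z_i)^p$ for $p\ge1$. Now apply the equality case of (B.2) and $d(k-t)=D(\sigma)-d$.

(c) The claim is trivial if its right side is negative. Otherwise apply Lemma 2 with $j=t$, $g=w_t$, $y=M_t$ and $l=t(\sigma')$. Its hypothesis on the weights is (B.1). ∎

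### B2. The Upper Bound on $\tau$

Suppose $\sigma\ge\sigma_0$ and $t(\sigma+\frac12)\le\bar k/3$. We claim that
$$D(\sigma)-I(\sigma)\le(L-d\sigma)_++5\delta\big(L+D(\sigma)\big).\tag{B.3}$$
If $D(\sigma)=0$, the left side vanishes. Otherwise combine Lemma 3(a) with Lemma 3(b) at $s=\delta$. Since $e^{\delta+\epsilon}(1+\epsilon)-1\in[\delta,\delta+4\delta^2]$, this gives $D\le H+4\delta H_++6\Lambda/\delta$. The claim follows from $H_+\le L+D$.

We next remove the restriction involving $\bar k$. Let
$$\Delta_i=T\big(\sigma_0+\tfrac{i+1}2\big)-T\big(\sigma_0+\tfrac i2\big).$$
Lemma 3(b) at $\sigma_0$ with $s=1$ gives $\Delta_0\le D(\sigma_0)\le3L$. Suppose $\Delta_0,\dots,\Delta_i\le3L$ and $i\le4L/d$. At $\sigma=\sigma_0+i/2$ we then have $T(\sigma+\frac12)\le CL^2$, so (B.3) applies. There $D=\Delta_i+\Delta_{i+1}$ and $D-I\ge\Delta_{i+1}/2$. Hence
$$\Delta_{i+1}/2\le L+5\delta(4L+\Delta_{i+1}),$$
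which implies $\Delta_{i+1}\le3L$. By induction, $T(\sigma_0+2L/d)\le CL^2$.

Since $w_{k+1}/w_k\ge c_*/N$ for $k\le\tau$, we have $t(\sigma)=\min\{\tau+1,\bar k\}$ for all $\sigma\ge\sigma_1:=L/d+C$. It follows that $T(\infty)=d(\tau+1)\le CL^2$. The restriction involving $\bar k$ therefore always holds, and every $\Delta_i$ is at most $3L$. Together with Lemma 3(a), this gives, for $\sigma'\ge\sigma\ge\sigma_0$,
$$T(\sigma')-T(\sigma)\le6L(\sigma'-\sigma+1),\qquad D\le12L,\qquad H\le13L,\qquad Q\le14L.\tag{B.4}$$

The function $D-I$ vanishes outside $[\sigma_0-1,\sigma_1]$, and $D\le3L$ on $[\sigma_0-1,\sigma_0]$. Integrating (B.3) yields
$$\frac{d(\tau+1)}2=\int_{\mathbb R}(D-I)\le3L+\frac{L^2}{2d}+65\delta L\sigma_1 .$$
Thus $\tau\le(1+C\delta)L^2/d^2$. Since $\delta$ can be arbitrarily small, the upper bound follows.

### B3. Comparing the Population with Its Best Member

For the lower bound we need $F$ to be close to $Q$. This rules out a large population crowded just behind the best survivor.

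**Lemma 4.** *Fix $R\ge2$. Suppose $\sigma_0\le\sigma\le\sigma'\le\sigma+R$, $t(\sigma')\le\tau$, and*
$$\int_\sigma^{\sigma'}\big(T(\lambda)-T(\sigma)\big)\,\mathrm d\lambda\ge\log n_{t(\sigma)}.\tag{B.5}$$
*Then $F(\sigma')\le Q(\sigma')+20(R+1)\delta L$.*

*Proof.* Let $j=t(\sigma)$. Take a cohort $\mathcal C$ at step $j$ that has descendants at step $t(\sigma')$. Let its ranks start at $2^p$, let $y$ be its largest margin, and put $g=2^pw_j$. Then $w_j|\mathcal C|\le g\le G_j(y)$. Define
$$\mathcal E(\lambda)=\log\Sigma^{\mathcal C}_{t(\lambda)}(\lambda)-Q(\lambda).$$

*There is a scale at which $\mathcal E$ is small.* By (B.5), some $\lambda_0\in[\sigma,\sigma']$ satisfies $\int_\sigma^{\lambda_0}(T-T(\sigma))=\log2^p$. Equivalently, $W(\lambda_0)=\log g+d(\lambda_0-1)j$. Hence $w_i\le ge^{-d(\lambda_0-1)(i-j)}$ for all $i\le\bar k$, with equality at $i=t(\lambda_0)$. With $\Delta=T(\lambda_0)-T(\sigma)$, Lemmas 2 and 1 give, respectively,
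$$Q(\lambda_0)\ge e^{\lambda_0}y-(1+\epsilon)\Delta-\Lambda,\qquad \log\Sigma^{\mathcal C}_{t(\lambda_0)}(\lambda_0)\le e^{\lambda_0}y-(1-\epsilon)\Delta+\Lambda .$$
So $\mathcal E(\lambda_0)\le2\epsilon\Delta+2\Lambda$.

*After that scale, $\mathcal E$ barely increases.* Let $\lambda_0\le\lambda\le\lambda'\le\min\{\lambda+\delta,\sigma'\}$, and now put $\Delta=T(\lambda')-T(\lambda)$. By (B.1) at $\lambda'$, we have $w_{t(\lambda)}\le w_{t(\lambda')}e^{(\lambda'-1)\Delta}$. Lemma 1 at $\lambda$ then gives
$$\log\Sigma^{\mathcal C}_{t(\lambda')}(\lambda)\le\log\Sigma^{\mathcal C}_{t(\lambda)}(\lambda)-(1-\delta-\epsilon)\Delta+\Lambda .$$
No margin at step $t(\lambda')$ exceeds $M_{t(\lambda')}$. Summing over the descendants of $\mathcal C$ at that step, we get
$$\mathcal E(\lambda')=\log\sum_i\exp\big(e^{\lambda'}(m^i-M_{t(\lambda')})\big)\le\log\Sigma^{\mathcal C}_{t(\lambda')}(\lambda)-e^{\lambda-\lambda'}Q(\lambda').$$
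These two bounds and Lemma 3(c) yield
$$\mathcal E(\lambda')\le\mathcal E(\lambda)+(\delta+2\epsilon)\Delta+2\Lambda .$$

At most $R/\delta+1$ such moves lead from $\lambda_0$ to $\sigma'$. By (B.4),
$$\mathcal E(\sigma')\le18(R+1)\delta L+2\Lambda(R/\delta+2).$$
Summing $e^{\mathcal E(\sigma')}$ over the at most $2L$ cohorts proves the lemma. ∎

### B4. The Lower Bound on $\tau$

Fix $\eta\in(0,1/10)$. Choose $R$ with $e^{R/2-1}(\eta-3/R)>2$, which forces $R>30$. Then choose $\delta$ with $20(R+1)\delta\le\eta/4$. Put $\sigma_2=(1-2\eta)L/d$, so that $H\ge2\eta L$ on $[\sigma_0,\sigma_2]$.

**Lemma 5.** *On $[\sigma_0,\sigma_2]$ we have $Q\ge H-\eta L$. At points of this interval where $D>0$, we have $Q\ge H-\eta L/2$.*

*Proof.* We prove both claims for $\sigma'\le\min\{\sigma_0+iR,\sigma_2\}$, by induction on $i\ge1$.

We first verify (B.5). If $\sigma'\le\sigma_0+R$, it holds with $\sigma=\sigma_0$, because $n_0=1$. Otherwise take $\sigma=\sigma'-R$, where $Q(\sigma)\ge\eta L$ by induction. If (B.5) failed, we would have $T(\sigma+R/2)-T(\sigma)\le2L/R$. At $\lambda=\sigma+R/2-1$, Lemma 3(c) would then give
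$$Q(\lambda)\ge e^{R/2-1}(\eta-3/R)L>2L,$$
and in particular $t(\lambda)\le\tau$. But $H(\lambda)\le L+D(\lambda)\le L+2L/R$, so Lemma 3(a) would give $Q(\lambda)<2L$. Hence (B.5) holds.

**Case 1: $D(\sigma')>0$.** Lemma 3(b) with $s=0$ and (B.4) give $t(\sigma')\le\tau$ and $F(\sigma')\ge H(\sigma')-13\epsilon L-2\Lambda$. Lemma 4 then gives $Q(\sigma')\ge H(\sigma')-\eta L/2$.

**Case 2: $D(\sigma')=0$.** Here $H(\sigma')=L-d\sigma'$. If $t(\sigma')=0$, then $Q(\sigma')=e^{\sigma'}\ge L$ and we are done. Otherwise let $\lambda\in[\sigma_0,\sigma')$ be the largest point with $T(\lambda)<T(\sigma')$. The function $T$ is constant on $(\lambda,\sigma'+1]$, so
$$I(\lambda)=D(\lambda)=T(\sigma')-T(\lambda)>0 .$$
Case 1 applies at $\lambda$. By Lemma 3(c) and (B.4),
$$Q(\sigma')\ge H(\lambda)-\eta L/2-(1+\epsilon)D(\lambda)-\Lambda\ge L-d\sigma'-\eta L .\qquad∎$$

We now bound $\int Q$ in two ways. First, integrate Lemma 3(c), with $\sigma'=\sigma+\delta$, over $[\sigma_0,\sigma_2]$. Using (B.4), we get
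$$(1-e^{-\delta})\int_{\sigma_0}^{\sigma_2}Q\le(1+\epsilon)\delta\,T(\sigma_2)+CL\Lambda .$$
Since $T\le CL^2$, this implies
$$\int_{\sigma_0}^{\sigma_2}Q\le T(\sigma_2)+C\delta L^2 .$$
Second, $\int_{\sigma_0}^{\sigma_2}I\ge T(\sigma_2)/2-3L$, so Lemma 5 gives
$$\int_{\sigma_0}^{\sigma_2}Q\ge\frac{L^2}{2d}+\frac{T(\sigma_2)}2-C\eta L^2 .$$
Together these give $T(\sigma_2)\ge(1-C\eta)L^2/d$. Because $Q(\sigma_2)>0$, there are survivors at step $t(\sigma_2)$. Therefore
$$\tau\ge t(\sigma_2)\ge(1-C\eta)L^2/d^2 .$$
Since $\eta$ can be arbitrarily small, Theorem 1 follows. ∎

Margins never increase, so (B.4) also gives
$$M_\tau\le M_{t(\sigma_2)}\le14Le^{-\sigma_2}\le N^{-2/(3d)}.\tag{B.6}$$

## Appendix C: Remaining Proofs

Here constants may also depend on $a$, $\rho$ and the numbers $s_\beta$ in Assumption 1.

### C1. Proof of Theorem 2

(a) Let $\zeta_k$ be the smallest of the $N$ losses at step $k$, with $\zeta_k=\infty$ if $n_k=0$. A feasible rollout has total loss at most $1$, so success implies $\sum_{k<K}\zeta_k\le1$. By (A.2), the conditional mean of $e^{-K\zeta_k}$ given the past is at most $CNK^{-d}$. Markov's inequality bounds the success probability by $e^K(CNK^{-d})^K$.

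(b) Let $s^*=\min\{s_1,a/2\}$, where $s_1$ is $s_\beta$ at $\beta=1$. Put $\zeta_k'=\min\{\zeta_k,s^*\}$ if $n_k\ge1$, and $\zeta_k'=0$ otherwise. Then $\mathbb P(\zeta_k'>s)\le e^{-cNs^d}$ for $s\ge0$, so $\mathbb E\zeta_k'\le CN^{-1/d}$. Suppose $\sum_{k<K}\zeta_k'<s^*$. By induction, the selected margin stays above $1/2$, and the best child has loss below $a/2$ and passes (1). Markov's inequality gives the claim.

(c) Under the first test, survivors have margin at least $(1-1/K)^K\ge1/4$. Each slot therefore passes with conditional probability at least $cK^{-d}$. Under the second test, the margins along a surviving rollout satisfy
$$m_{k+1}^{-\rho}\le m_k^{-\rho}(1-am_k^\rho)^{-\rho}\le m_k^{-\rho}+C .$$
Hence $m_k\ge cK^{-1/\rho}$, and each slot passes with conditional probability at least $cK^{-d(1+1/\rho)}$. In both cases the slots are independent given their parents, and a union bound over the $K$ steps finishes the proof.

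(d) The upper bound is (a) with $N=1$. For the lower bound, a rollout is feasible if every loss is at most $a/(2K)$. This has probability at least $(cK^{-d})^K$. ∎

### C2. Proof of Corollary 1

Part (a) follows from Theorem 1. The first claim of (b) follows from Theorem 2(a) when $N\le K^{d/2}$, and from Theorem 1 otherwise.

For the second claim, take $k\le\min\{\bar k,K-2\}$ and condition on a history with $n_k\ge1$ and $M_k\le N^{-2/(3d)}$. Suppose each slot applies its next two controls with no rewiring between them. By Assumption 1, the probability that some slot stays in $\{B\le0\}$ at both steps is at most
$$N\big(CN^{-2/3}\big)^2=O(N^{-1/3}).$$
By a union bound, with probability tending to one this happens at no such $k$.

By Theorem 1 and (B.6), with probability tending to one $k=\tau$ is among these steps. No rewiring occurs at step $\tau+1$, because all slots have failed. Thus every prefix contains a state with $B>0$ by step $\tau+2$, and later rewiring only copies these prefixes. ∎
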